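# The Radial Slice Sampler

Claude

*Autonomous unpublished manuscript*

### A dimension-free spectral gap for log-concave densities of bounded radial degree

We study the radial slice sampler, which follows each step of the uniform slice sampler by a one-dimensional update along the ray from the origin. Let the target $e^{-U}$ on $\mathbf R^d$ be log-concave, and suppose that $rU''\le(p-1)U'$ along every ray. With the mode at the origin, this holds with $p=\kappa+1$ if $U$ has condition number $\kappa$, and with $p$ depending only on the degree if $U$ is a convex polynomial. We prove that the spectral gap is then at least $1/p$, in every dimension and with no symmetry assumption. If $d\ge2p$, the sampler is within $\epsilon$ of stationarity after $O(p\log(d/\epsilon))$ iterations from every starting point. Conversely, if $d\ge p^2$, every algorithm based on uniform draws from slices and on density evaluations needs at least order $p$ steps on some such target. For general log-concave densities that are continuous along rays, we bound the convergence from a warm start in terms of the Fisher information for scale per coordinate. Throughout, an exact draw from a slice counts as one step.

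## 1. Introduction.

A slice sampler (Neal, 2003) alternately draws a height under the graph of a density and a point from the slice at that height. In one dimension its convergence is remarkably uniform: Roberts and Rosenthal (1999) showed that 530 iterations suffice for every log-concave density, from a wide range of starting points. Roberts and Rosenthal (2002) sought a slice sampler that keeps this robustness in high dimensions. They observed that the uniform slice sampler loses it, and introduced the *polar* slice sampler, which slices $|x|^{d-1}\pi(x)$ in place of $\pi(x)$. From suitable starting points, their bound for log-concave targets depends only on an asymmetry parameter. It is 525 iterations under spherical symmetry.

Later work has sharpened this picture. For spherically symmetric log-concave targets, under mild regularity conditions, the spectral gap is at least $1/(d+1)$ for the uniform sampler (Natarovskii, Rudolf and Sprungk, 2021) and at least $1/2$ for the polar sampler (Rudolf and Schär, 2024). Rudolf and Schär (2026) obtained $1/16$, again under spherical symmetry, for the implementable variant of Schär, Habeck and Rudolf (2023). Schär (2023) found an asymmetric family on which the polar gap is dimension-free, but its members are singular at the origin and are not log-concave. The role of symmetry is not an artefact of the proofs. Already for a Gaussian target with condition number 2, the asymmetry parameter can be exponentially small and the polar gap $O(1/d)$.

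This paper shows that symmetry can be dispensed with if the polar Jacobian is used differently. We keep the ordinary convex slices, and after each step redraw the radius from the density proportional to $r^{d-1}\pi(r\theta)$. What matters then is how steeply $U=-\log\pi$ bends along each ray, and different rays need not resemble one another. If $U$ is convex and $rU''\le(p-1)U'$ along rays, we say that $\pi$ has *radial degree* at most $p$. For this class we prove three things.

* The spectral gap is at least $1/p$ (Theorem 5). As a dimension-free bound this is sharp up to a factor 4. Without the radial update, the gap is at most $p/(p+d)$ for every target in the class.
* If $d\ge2p$, relative entropy contracts by a factor $1-1/(3p)$ per iteration, and the chain converges in $O(p\log d)$ iterations from every starting point (Theorem 9).
* No algorithm that uses only uniform draws from slices and density evaluations can handle the whole class in fewer than order $\min(p,\sqrt d)$ steps (Theorem 10). In particular, no such algorithm is dimension-free on all log-concave densities.

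Bounded radial degree forces the mode to be at the origin. A version of Theorem 5 removes this restriction and covers, for example, logistic regression with an arbitrary design. Theorem 6 gives a warm-start bound assuming only log-concavity, continuity along rays, and finite Fisher information for scale.

The radial update is not itself new. It is a group move in the sense of Liu and Wu (1999) and Liu and Sabatti (2000), and inserting it gives a sandwich algorithm (Hobert and Marchev, 2008). Thompson (2011) proposed alternating radial slice updates with ordinary updates. Our contribution is the convergence theory. The gap bound uses a duality argument of Cramér–Rao type, related to that of Kook and Vempala (2026) for hit-and-run. The entropy bound adapts the transport argument of Ascolani, Lavenant and Zanella (2024). Wishart matrices were used for other query lower bounds by Braverman et al. (2020) and Chewi et al. (2023).

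Like the bounds of Roberts and Rosenthal (2002), ours count iterations and assume that the draw from the slice can be made. They are not running-time bounds. Corollary 7 describes what is lost when the draws are replaced by Markov steps.

Section 2 defines the algorithm, and Section 3 shows why the uniform and polar samplers are slow. Section 4 bounds the spectral gap, and Section 5 treats arbitrary starting points. Section 6 proves the lower bound. Examples are given in Section 7, and Section 8 concludes.

## 2. The radial slice sampler.

Throughout, $d\ge2$ and $\pi=e^{-U}$, where $U:\mathbf R^d\to[0,\infty]$ is convex and lower semicontinuous, $\min U=0$, and $Z=\int\pi\in(0,\infty)$. The target $\nu_\pi$ has density $\pi/Z$. The slices are the convex bodies $K_s=\{x: U(x)\le s\}$, $s>0$.

Given $X_n$, the *radial slice sampler* proceeds as follows:

(i) set $S_{n+1}=U(X_n)+E_{n+1}$, where $E_{n+1}$ is standard exponential;

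(ii) sample $W_{n+1}$ uniformly from $K_{S_{n+1}}$, and set $\Theta_{n+1}=W_{n+1}/|W_{n+1}|$;

(iii) sample $R_{n+1}>0$ from the density proportional to $r^{d-1}\pi(r\Theta_{n+1})$, and set $X_{n+1}=R_{n+1}\Theta_{n+1}$.

Stopping at $W_{n+1}$ gives the uniform slice sampler. Step (iii) is a one-dimensional log-concave draw, which can be made by adaptive rejection sampling (Gilks and Wild, 1992). Unlike the polar sampler, the algorithm commutes with every invertible linear change of variables.

Let $(X,S)$ have density $Z^{-1}e^{-s}\mathbf 1_{\{U(x)\le s\}}$, and put $\Theta=X/|X|$. Then $X\sim\nu_\pi$, and the three steps use the conditional laws of $S$ given $X$, of $X$ given $S$, and of $X$ given $\Theta$. Hence $\nu_\pi$ is stationary, and $(S_n,\Theta_n)$ is a two-block Gibbs sampler. The chain $\{S_n\}$ has the positive self-adjoint transition operator $Tg=\mathbf E[\mathbf E[g(S)|\Theta]\,|\,S]$. Its Dirichlet form and spectral gap are

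$$\mathcal E(g)=\mathbf E\,\mathrm{Var}(g(S)\,|\,\Theta),\qquad \gamma=\inf_g\frac{\mathcal E(g)}{\mathrm{Var}\,g(S)}.$$

We call $\gamma$ the spectral gap of the sampler. If $P$ is the kernel of $\{X_n\}$, then $P^n$ is $T^{n-1}$ composed with conditional expectations. Therefore $\mathrm{Var}(P^nf)\le(1-\gamma)^{2(n-1)}\mathrm{Var}f$ for all $f\in L^2(\nu_\pi)$.

To state our conditions, fix a unit vector $\theta$, write $u(r)=U(r\theta)$, and set

$$D(r\theta)=r\,u'(r),\qquad H(r\theta)=r^2u''(r).$$

For smooth $U$ these are $x\cdot\nabla U(x)$ and $x^T\nabla^2U(x)\,x$, but we never differentiate across rays. Our first condition is that, for almost every $\theta$,

$$r\mapsto\pi(r\theta)\ \text{ is continuous on }(0,\infty).\tag{1}$$

This allows the target to be restricted to a cone, but not to have a hard wall across the rays. Under (1) we define

$$I=\frac1d\,\mathbf E\,(D(X)-d)^2,$$

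the Fisher information per coordinate of the scale family generated by $\pi$. Our second condition is that (1) holds and, for almost every $\theta$, the function $u$ is $C^2$ where it is finite, with

$$H\le(p-1)D+bd.\tag{2}$$

Here $p\ge1$ and $b\ge0$ are constants. *Radial degree at most $p$* means that (2) holds with $b=0$.

## 3. The uniform and polar samplers in high dimensions.

Recall that a factorisation $\pi=f_0f_1$ defines a simple slice sampler, with $f_1=\pi$ in the uniform case and $f_1=|x|^{d-1}\pi$ in the polar case. Its spectral gap equals that of its chain of heights (Rudolf and Schär, 2024, Theorem 3.2).

**Proposition 1.** *(a) If (1) holds and $I<\infty$, the uniform slice sampler has gap at most $I/(I+d)$.*

*(b) If $U(x)=\sum\alpha_ix_i^2/2$ with $\alpha_i=1+(i-1)/d$, the polar slice sampler has gap $O(1/d)$.*

**Proof.** Use minus the log-height as a test function. It equals $-\log f_1(X)$ plus an independent standard exponential, so the gap is at most $1/(1+\mathrm{Var}\log f_1(X))$.

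For (a), integrating the derivatives of $r^de^{-u}$ and $r^due^{-u}$ along each ray gives $\mathbf ED=d$ and $\mathbf E[(D-d)U]=d$. By Cauchy–Schwarz, $\mathrm{Var}\,U\ge d/I$.

For (b), write $X_i=N_i/\sqrt{\alpha_i}$ with $N$ standard normal, and let $Q=|X|^2/|N|^2\le1$. Then $\log f_1(X)$ is a function of $|N|$ plus the independent term $\frac{d-1}2\log Q$. Also $\mathrm{Var}\log Q\ge\mathrm{Var}\,Q=2v_d/(d+2)$, where $v_d$ is the empirical variance of the numbers $1/\alpha_i$. Since $v_d\to\frac12-(\log2)^2>0$, the result follows. ∎

**Remark.** The density in (b) is the Gaussian part of example [A] of Roberts and Rosenthal (2002). Its asymmetry parameter is $(2-1/d)^{-(d-1)/2}$. With their additional factor $|x|^2$ the exponent becomes $-(d+1)/2$. The exponent $-2$ given in their Section 6 is the value for $d=3$.

## 4. The spectral gap.

The uniform sampler is slow because $U$ changes by order 1 per iteration, while its standard deviation can be of order $\sqrt d$. We show that the direction $\Theta$ does not pin $S$ down, so that step (iii) refreshes a fixed share of its variance.

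For $j=0,1,2$, put

$$V_{j,\theta}(s)=\int_{\{r>0:\,U(r\theta)\le s\}}\frac{(s-U(r\theta))^j}{j!}\,r^{d-1}dr,\qquad V_j(s)=\int V_{j,\theta}(s)\,d\theta.$$

Thus $V_0(s)$ is the volume of $K_s$, and $V_1'=V_0$, $V_2'=V_1$. The pair $(S,\Theta)$ has density $Z^{-1}e^{-s}V_{0,\theta}(s)$, and $S$ has density $q(s)=Z^{-1}e^{-s}V_0(s)$. Define

$$\tau=\frac{V_1}{V_0},\qquad\beta=\frac{V_2}{V_0},\qquad\delta=\tau^2-\beta,\qquad\tau_\theta=\frac{V_{1,\theta}}{V_{0,\theta}},\qquad v(s)=\mathrm{Var}(\tau_\Theta(s)\,|\,S=s).$$

Given $S$, the slack $S-U(X)$ has mean $\tau(S)$ and second moment $2\beta(S)$. Given $(S,\Theta)$, it has mean $\tau_\Theta(S)$.

**Lemma 2.** *Each $V_j^{1/(d+j)}$ is concave on $(0,\infty)$. The function $\tau$ is non-decreasing, and*

$$\beta\le(d+1)\delta,\qquad\tau^2\le(d+2)\delta,\qquad v\le\tau^2.\tag{3}$$

**Proof.** $V_j(s)$ is the volume of $\{(x,e)\in\mathbf R^d\times[0,\infty)^j:U(x)+\sum e_i\le s\}$, a sublevel set of a convex function. The concavity therefore follows from the Brunn–Minkowski inequality. For $j=1$ it shows that $V_1'/V_1$ is non-increasing. For $j=2$ it gives $V_0V_2\le\frac{d+1}{d+2}V_1^2$, which is equivalent to each of the first two inequalities in (3). Finally, $v\le\mathrm{Var}(S-U(X)\,|\,S)=2\beta-\tau^2\le\tau^2$. ∎

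Write $\|g\|_2$ for the $L^2(q)$ norm. Let $\mathcal G$ be the set of bounded functions $g$ with compact support in $(0,\infty)$ and $\mathbf Eg(S)=0$. It is dense among the mean-zero functions in $L^2(q)$. For $g\in\mathcal G$, define

$$w(s)=\frac{e^s}{V_1(s)}\int_0^sg(t)V_0(t)e^{-t}dt,\qquad\eta=w'-w.\tag{4}$$

Then $w$ is Lipschitz with compact support in $(0,\infty)$. Since $(wV_1e^{-s})'=gV_0e^{-s}$, we have $g=w+\tau\eta$.

**Lemma 3.** *For $g\in\mathcal G$, with all functions evaluated at $S$,*

*(a)* $\ \|g\|_2^4\le\mathcal E(g)\,\big(\|g\|_2^2+\mathbf E[\eta^2v]\big)$;

*(b)* $\ \mathbf E[\eta^2\delta]\le\|g\|_2^2$;

*(c)* $\ \mathbf E[\eta^2v\,\mathbf 1_{\{\tau<1/2\}}]\le9\|g\|_2^2$.

**Proof.** (a) Let $F=w(S)+\eta(S)\tau_\Theta(S)$. For each $\theta$,

$$\int(wV_{0,\theta}+\eta V_{1,\theta})e^{-s}ds=\int(wV_{1,\theta}e^{-s})'ds=0,$$

so $\mathbf E[F|\Theta]=0$. Also $\mathbf E[F|S]=g(S)$, and $\mathbf EF^2=\|g\|_2^2+\mathbf E[\eta^2v]$. Hence

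$$\|g\|_2^2=\mathbf E[g(S)F]=\mathbf E\big[(g(S)-\mathbf E[g(S)|\Theta])F\big],$$

and (a) follows by Cauchy–Schwarz.

(b) Direct differentiation gives

$$(w^2V_0+2w\eta V_1+\eta^2V_2)\,e^{-s}=(w')^2V_2\,e^{-s}+\big(w^2(V_1-V_2)e^{-s}\big)'.$$

The left side equals $(g^2-\eta^2\delta)V_0e^{-s}$, and the right side has a non-negative integral.

(c) By Lemma 2, $\{\tau<1/2\}$ is an interval $(0,s_0)$. With $h=V_1e^{-s}$, we have $w(wh)'=\frac12(w^2h)'+\frac12w^2h'$ and $h'=(1-\tau)V_0e^{-s}$. Integrating over $(0,s_0)$ and dropping the non-negative boundary term gives

$$\int_0^{s_0}gw\,q\ \ge\ \frac14\int_0^{s_0}w^2q.$$

In the $L^2(q)$ norm on $(0,s_0)$, this says that $\|w-2g\|\le2\|g\|$. Therefore $\|\tau\eta\|=\|g-w\|\le3\|g\|$. Now use $v\le\tau^2$. ∎

It remains to bound $v$. The first identity in the next proof is the equipartition theorem of statistical mechanics, applied to a single ray.

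**Lemma 4.** *(a) If (1) holds, then $\mathbf E\,v(S)\le I/d$.*

*(b) If (2) holds, then $I\le p+b$ and*

$$v+\delta\le\frac p{d+p}\,\beta+\frac{bd}{(d+p)^2}\,\tau.\tag{5}$$

**Proof.** Fix $s$ and $\theta$, put $\ell=s-u(r)$, and let $\langle\cdot\rangle$ denote expectation given $S=s$ and $\Theta=\theta$. This is an average with weight $r^{d-1}$ over the interval where $\ell\ge0$. By (1), $\ell$ vanishes at each non-zero endpoint of that interval. If $0$ is an endpoint, then $D$ is bounded near $0$ by convexity. So there are no boundary terms below. Since $D=-r\ell'$, integration by parts gives

$$\langle D\rangle=d\langle\ell\rangle=d\,\tau_\theta(s).$$

If $I<\infty$, it follows that $v(S)\le\mathrm{Var}(D|S)/d^2$, which proves (a).

Under (2) we have $rD'=D+H$, and two more integrations by parts give

$$\langle\ell D\rangle=\tfrac d2\langle\ell^2\rangle,\qquad\langle D^2\rangle=(d+1)\langle\ell D\rangle+\langle\ell H\rangle\le\tfrac{d(d+p)}2\langle\ell^2\rangle+bd\langle\ell\rangle.$$

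Unconditionally $\ell$ is standard exponential. Hence $\mathbf ED^2\le d(d+p)+bd$ and $\mathbf ED=d$, so $I\le p+b$. Next, $\langle D+p\ell\rangle=(d+p)\tau_\theta$, so

$$(d+p)^2\tau_\theta^2\le\langle(D+p\ell)^2\rangle\le\tfrac{(d+p)(d+2p)}2\langle\ell^2\rangle+bd\langle\ell\rangle.$$

Average over $\Theta$ given $S=s$, and note that $v+\delta=\mathbf E[\tau_\Theta^2\,|\,S=s]-\beta$. This gives (5). ∎

We can now prove our main result.

**Theorem 5.** *If $\pi$ is log-concave with radial degree at most $p$, then the radial slice sampler has spectral gap*

$$\gamma\ \ge\ \frac{d+p}{p\,(d+1)}\ \ge\ \frac1p.$$

*If $\pi$ is log-concave and satisfies (2) with $b>0$, then $\gamma\ge1/(p+2b+9)$.*

**Proof.** Put $\Lambda=p(d+1)/(d+p)\in[1,p]$. If $b=0$, then (3) and (5) give $v\le(\Lambda-1)\delta$. Parts (a) and (b) of Lemma 3 then give $\|g\|_2^2\le\Lambda\,\mathcal E(g)$ for all $g\in\mathcal G$.

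If $b>0$, then wherever $\tau\ge1/2$, the last term of (5) is at most $2bd\tau^2/(d+1)^2\le2b\delta$, by (3). So $v\le(p-1+2b)\delta$ there. The three parts of Lemma 3 now give $\|g\|_2^2\le(p+2b+9)\,\mathcal E(g)$. ∎

The same lemmas give a bound with no pointwise assumption on the curvature. Below, $\|\cdot\|$ applied to measures is the total variation distance.

**Theorem 6.** *Let $\pi$ be log-concave and satisfy (1), with $I<\infty$. If the law of $X_0$ has density at most $M$ with respect to $\nu_\pi$, then for all $n\ge1$,*

$$\|\mathbf P(X_n\in\cdot)-\nu_\pi\|\le5M\sqrt{\frac{1+I}n}.$$

**Proof.** We use two known facts. First, $\mathrm{Var}\,U(X)\le d$ for every log-concave density (see Fradelizi, Madiman and Wang, 2016), so $\mathrm{Var}\,S\le d+1$. Second, a log-concave density $q$ on the line, with variance $\sigma^2$ and distribution function $\Phi$, satisfies $\min(\Phi,1-\Phi)\le\sqrt3\,\sigma q$ (Bobkov, 1999, Proposition 4.1). Our $q$ is log-concave by Lemma 2.

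For $g\in\mathcal G$, these facts and (4) give $\tau|w|\le\sqrt{3(d+1)}\,\|g\|_\infty$. Wherever $\tau\ge1/2$, it follows that

$$|\eta|=\frac{|g-w|}\tau\le2\big(1+2\sqrt{3(d+1)}\big)\|g\|_\infty\le10\sqrt d\,\|g\|_\infty.$$

With $C=100(1+I)$, Lemma 3(a), Lemma 3(c) and Lemma 4(a) give

$$\|g\|_2^4\le C\,\|g\|_\infty^2\,\mathcal E(g).\tag{6}$$

This extends to every bounded mean-zero $g$, by restricting $g$ to $[1/k,k]$, centring it there, and letting $k\to\infty$.

Let $1+g$ be the density of $S_1$ relative to $q$, so that $\|g\|_\infty\le M$, and put $a_j=\|T^jg\|_2^2$. Since $0\le T\le1$ as an operator, (6) gives $a_j-a_{j+1}\ge\mathcal E(T^jg)\ge a_j^2/(CM^2)$. So $1/a_j$ increases by at least $1/(CM^2)$ at each step, and $a_{n-1}\le CM^2/n$. The distance of $X_n$ from stationarity is at most that of $S_n$, which is at most $\frac12\sqrt{a_{n-1}}$. ∎

Inexact updates are handled by a comparison of the kind made by Power et al. (2024). In the next statement, gaps are understood as infima of the Dirichlet form over the variance.

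**Corollary 7.** *Replace the draws in (ii) and (iii) by steps of reversible kernels for the same distributions, with gap at least $\gamma_0$ on every slice and every ray. At each iteration, choose by a fair coin either the slice move (i)–(ii) or the ray move (iii). The resulting chain has gap at least $\gamma_0\gamma/4$.*

**Proof.** Its Dirichlet form at $f$ is at least $\frac{\gamma_0}2\big(\mathbf E\,\mathrm{Var}(f(X)|S)+\mathbf E\,\mathrm{Var}(f(X)|\Theta)\big)$. On mean-zero functions of $(X,S)$, the conditional expectations given $S$ and given $\Theta$ are projections whose product has norm $\sqrt{1-\gamma}$. Their sum therefore has norm at most $1+\sqrt{1-\gamma}\le2-\gamma/2$. So the bracket is at least $\frac\gamma2\mathrm{Var}f$. ∎

## 5. Convergence from an arbitrary starting point.

A spectral gap alone can give a burn-in bound of order $d$, because the initial $L^2$ distance may be exponentially large. We avoid this by working with relative entropy. For a random variable $Y$ in the algorithm, let $\mathrm{KL}(Y)$ be the relative entropy of its law with respect to its stationary law.

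In this section $\pi$ has radial degree at most $p$. On almost every ray that meets $\{U<\infty\}$, condition (2) gives $D\ge0$ and $rD'\le pD$. Thus $u$ is non-decreasing and $D/r^p$ is non-increasing. It follows from (1) that $u$ is finite on the whole ray, and $D>0$ because $u\to\infty$. By lower semicontinuity and convexity, $u(0+)=U(0)$, so $U(0)=0$. Convexity then gives $u\le D$ and $D(0+)=0$, and integrating $D'\le pu'$ gives $D\le pu$.

Let $\rho=\rho_\theta$ be the inverse function of $u$, and put $\xi=\rho'/\rho=1/D(\rho\theta)$. The preceding inequalities become

$$\frac1{ps}\le\xi(s)\le\frac1s,\qquad-p\,\xi^2\le\xi'\le0.\tag{7}$$

Also $V_{0,\theta}=\rho_\theta^d/d$. Write $\mathbf E_s$ for expectation over $\Theta$ given $S=s$.

**Lemma 8.** *Let $d\ge2p$ and $t=1/(3p)$. For all $s,s'>0$,*

$$d\;\mathbf E_s\log\frac{\rho_\Theta((1-t)s+ts')}{\rho_\Theta(s)}\ \ge\ t\log\frac{V_0(s')}{V_0(s)}.$$

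**Proof.** By (7) we may differentiate $V_0=\int\rho_\theta^d\,d\theta/d$ twice under the integral, to get

$$\frac{V_0'}{V_0}=d\,\mathbf E_s\xi,\qquad\frac{V_0''}{V_0}=\mathbf E_s[d^2\xi^2+d\xi']\ge d(d-p)\,\mathbf E_s\xi^2.$$

Concavity of $V_0^{1/d}$ gives $V_0''/V_0\le d(d-1)(\mathbf E_s\xi)^2$. Since $d\ge2p$, we conclude that $\mathbf E_s\xi^2\le2(\mathbf E_s\xi)^2$.

Put $y=(s'-s)\,\xi_\Theta(s)$ and $\bar y=\mathbf E_sy$. Then $y>-1$, $y$ has constant sign, and $\mathbf E_sy^2\le2\bar y^2$. By (7), $\rho^p$ is convex. Comparing $\rho^p$ and $V_0^{1/d}$ with their tangents at $s$, we obtain

$$\left(\frac{\rho((1-t)s+ts')}{\rho(s)}\right)^p\ge1+\frac y3,\qquad\left(\frac{V_0(s')}{V_0(s)}\right)^{1/d}\le1+\bar y.$$

So it suffices to show that $3\,\mathbf E_s\log(1+y/3)\ge\log(1+\bar y)$. This follows on integrating, over $0\le\lambda\le1$, the inequality

$$\mathbf E_s\frac y{1+\lambda y/3}\ \ge\ \frac{\bar y}{1+\lambda\bar y}.\tag{8}$$

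If $y>0$, the left side of (8) is at least $\bar y^2/(\bar y+\lambda\mathbf E_sy^2/3)$ by Cauchy–Schwarz, and (8) follows. If $-1<y\le0$, the left side is at least $\bar y-\lambda\mathbf E_sy^2/2\ge\bar y-\lambda\bar y^2$, which is again at least the right side. ∎

**Theorem 9.** *Let $\pi$ be log-concave with radial degree at most $p$, and let $d\ge2p$. For every initial law on $\{\pi>0\}$,*

$$\mathrm{KL}(X_{n+1})\le\Big(1-\frac1{3p}\Big)\mathrm{KL}(X_n),\qquad\mathrm{KL}(X_2)\le d\log(9p).$$

*Consequently, for $0<\epsilon<1$ and every $x$ with $\pi(x)>0$, we have $\|\mathbf P(X_n\in\cdot\,|\,X_0=x)-\nu_\pi\|\le\epsilon$ whenever*

$$n\ \ge\ 2+3p\log\frac{d\log(9p)}{2\epsilon^2}.\tag{9}$$

**Proof.** We have $\mathrm{KL}(S_{n+1})\le\mathrm{KL}(X_n)$ and $\mathrm{KL}(X_{n+1})=\mathrm{KL}(\Theta_{n+1})$. So for the first claim we must show that $\mathrm{KL}(\Theta_{n+1})\le(1-t)\mathrm{KL}(S_{n+1})$, where $t=1/(3p)$.

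Let $S_{n+1}$ have density $h$. We may assume that $h/q$ is continuous and bounded away from $0$ and $\infty$. Indeed, any law of finite relative entropy is a total variation limit of such laws with converging entropies, and relative entropy is lower semicontinuous. Let $\phi$ be the increasing bijection of $(0,\infty)$ that carries $h$ to $q$, so that $h=q(\phi)\phi'$. Put $\phi_t(s)=(1-t)s+t\phi(s)$.

Consider the pair $(\phi_t(S_{n+1}),\Theta_{n+1})$. At the point $(\phi_t(s),\theta)$, the logarithm of its density relative to the stationary law of $(S,\Theta)$ is

$$\log\frac{h(s)}{q(s)}+t(\phi(s)-s)-d\log\frac{\rho_\theta(\phi_t(s))}{\rho_\theta(s)}-\log\phi_t'(s).$$

Apply $\mathbf E_s$, and use Lemma 8 together with $\log\phi_t'\ge t\log\phi'$. The result is at most

$$\log\frac{h(s)}{q(s)}+t\log\frac{q(s)}{q(\phi(s))\,\phi'(s)}=(1-t)\log\frac{h(s)}{q(s)}.$$

Thus the pair has relative entropy at most $(1-t)\mathrm{KL}(S_{n+1})$, and so does its second coordinate.

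For the second claim, concavity of $V_0^{1/d}$ gives $V_0(s')\le V_0(s)\max(1,(s'/s)^d)$. Hence

$$Z=\int V_0(s')e^{-s'}ds'\le V_0(s)\,(1+d!/s^d)\le V_0(s)\,(1+d/s)^d.$$

The uniform law on $K_s$ therefore has relative entropy at most $s+d\log(1+d/s)$ with respect to $\nu_\pi$.

Given $\Theta_1=\theta$, the level $S_2$ has density proportional to $\rho_\theta(s)^de^{-s}$. Integration by parts gives $d\,\mathbf E\xi(S_2)=1$ and $\mathbf ES_2=1+d\,\mathbf E[S_2\,\xi(S_2)]$. By (7), $d\,\mathbf E[1/S_2]\le p$ and $\mathbf ES_2\le d+1$. Convexity of relative entropy and Jensen's inequality now give

$$\mathrm{KL}(X_2)\le\mathrm{KL}(W_2)\le d+1+d\log(1+p)\le d\log(9p).$$

The last claim follows from Pinsker's inequality. ∎

| | $d=10^2$ | $d=10^4$ | $d=10^6$ |
|---|---|---|---|
| $p=2$ | 88 | 115 | 143 |
| $p=3$ | 131 | 173 | 214 |
| $p=10$ | 441 | 579 | 718 |

*Table 1. Iterations sufficient for $\epsilon=0.01$ from every starting point, computed from (9).*

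## 6. A lower bound.

One might hope that a cleverer use of the slices would remove the dependence on $p$. We show that it cannot.

By a *slice algorithm* we mean an adaptive, possibly randomised, procedure which knows $d$ and $p$, and which at each step does one of two things. It may name a level $s>0$ and receive a fresh uniform draw from $K_s$, or it may name any point of $\mathbf R^d$. After each step it is told the function $U$ on the entire linear span of the points drawn or named so far. Finally it outputs a point. A density evaluation costs at most one step in this model, and an iteration of the radial slice sampler costs one step.

**Theorem 10.** *There is a universal constant $c>0$ with the following property. Let $k$ be an integer with $1\le k\le c\min(p,\sqrt d)$. For every slice algorithm taking fewer than $k$ steps, there is a log-concave density on $\mathbf R^d$ of radial degree at most $p$ for which the law of the output is at total variation distance more than $1/3$ from $\nu_\pi$.*

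**Proof.** By taking $c$ small, we may assume that $p\ge2$ and that $d$ is large. Below, $C$ denotes a universal constant whose value may change.

*Step 1: random targets.* For an integer $m\in[d/3,2d/3]$, put $m'=d-m$. Let $G$ be a $d\times d$ standard Gaussian matrix. Let $A$ consist of its first $m$ rows divided by $\sqrt m$, and $B$ of its remaining rows divided by $\sqrt{m'}$. Set

$$U(x)=|Ax|+|Bx|^p.$$

Almost surely this defines a log-concave density of radial degree at most $p$. Change variables to $(Ax,Bx)$. Under $\nu_\pi$, $U$ then has the Gamma distribution with shape $\alpha_m=m+m'/p$, and

$$\frac1{V_0(s)}=|\det G|\,c_m\,s^{-\alpha_m},\qquad c_m\propto\frac{\Gamma(\frac m2+1)}{m^{m/2}}\cdot\frac{\Gamma(\frac{m'}2+1)}{(m')^{m'/2}}\cdot\frac{\Gamma(\alpha_m+1)}{\Gamma(m+1)\,\Gamma(\frac{m'}p+1)},\tag{10}$$

where the constant of proportionality depends only on $d$.

Let $m_0=\lfloor d/2\rfloor$, $h=\lceil12\sqrt d\rceil$, and $m_\pm=m_0\pm h$. Then $\alpha_{m_+}$ and $\alpha_{m_-}$ are each at least six standard deviations from $\alpha_{m_0}$. Pad the algorithm to exactly $k$ steps, the last of which names its output.

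Suppose the algorithm were accurate to $1/3$ on all these targets. By Chebyshev's inequality, the event $\{U(\text{output})>\alpha_{m_0}\}$ would have probability at least $23/36$ when $m=m_+$, and at most $13/36$ when $m=m_-$. We show that these probabilities differ by less than $10/36$. By conditioning on the algorithm's own randomness, we may take it to be deterministic.

*Step 2: the likelihood.* Let $x_j$ be the point drawn or named at step $j$. By a fixed rule, choose orthonormal $f_1,f_2,\dots$ successively, with $x_j\in\mathrm{span}(f_1,\dots,f_j)$. Let $\zeta_j=x_j$ if step $j$ is a draw, and otherwise let $\zeta_j$ be an independent standard normal vector. Define the $k\times k$ matrices $\mathsf A=(Af_i\cdot Af_j)$ and $\mathsf B=(Bf_i\cdot Bf_j)$. Their leading blocks determine $U$ on the successive spans. The whole run is therefore a function of the *record* $(\zeta_1,\dots,\zeta_k,\mathsf A,\mathsf B)$, and this function does not depend on $m$.

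Consider a reference experiment in which all the $\zeta_j$ are standard normal and independent of $G$. (Define the algorithm arbitrarily after an impossible answer.) By (10), the true experiment has density

$$\prod_j\frac{|\det G|\,c_m\,s_j^{-\alpha_m}\,\mathbf 1_{\{U(\zeta_j)\le s_j\}}}{\varphi(\zeta_j)}$$

relative to the reference one. Here $\varphi$ is the standard normal density, and the product is over the $n\le k$ draws, made at levels $s_j$.

In the reference experiment, given the $\zeta$'s, each $f_j$ is a function of $Gf_1,\dots,Gf_{j-1}$ and is orthogonal to $f_1,\dots,f_{j-1}$. Complete the $f_j$ to an orthonormal basis by a fixed rule. Then $Gf_1,\dots,Gf_d$ are independent standard normal vectors, independent of the $\zeta$'s. Hence $\mathsf A$ and $\mathsf B$ are independent, with Wishart densities $\mathcal W_m$ and $\mathcal W_{m'}$, where

$$\mathcal W_m(\mathsf A)\propto\frac{(m/2)^{mk/2}}{\prod_{j=0}^{k-1}\Gamma(\frac{m-j}2)}\,(\det\mathsf A)^{(m-k-1)/2}\,e^{-m\,\mathrm{tr}\mathsf A/2}$$

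and the omitted constant depends only on $k$.

The Gram matrix of $Gf_1,\dots,Gf_k$ is $\Sigma_m=m\mathsf A+m'\mathsf B$. By Gram–Schmidt, $|\det G|/(\det\Sigma_m)^{1/2}$ is independent of the record, and its law depends only on $d-k$. Integrating it out, we find that the record has density

$$L_m=L\cdot\mathcal W_m(\mathsf A)\,\mathcal W_{m'}(\mathsf B)\,(\det\Sigma_m)^{n/2}\prod_jc_m\,s_j^{-\alpha_m}\tag{11}$$

in the true experiment, where $L\ge0$ is a function of the record that does not depend on $m$.

*Step 3: the log-likelihood is almost convex.* Fix a record with $L>0$, and regard (11) as a function of real $m\in[d/3,2d/3]$. We bound the second derivative of $\log L_m$ from below. Terms linear in $m$ contribute nothing. For the others we use $1/x\le\psi_1(x)\le1/(x-1)$ for $x>1$, where $\psi_1=(\log\Gamma)''$.

The factor $\mathcal W_m(\mathsf A)$ contributes

$$\frac k{2m}-\frac14\sum_{j=0}^{k-1}\psi_1\Big(\frac{m-j}2\Big)\ge\frac k{2m}-\frac k{2(m-k-1)}\ge-\frac{Ck^2}{d^2},$$

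and similarly for $\mathcal W_{m'}(\mathsf B)$. Since $-\Sigma_m/m'\preceq\mathsf A-\mathsf B\preceq\Sigma_m/m$, the determinant contributes

$$-\frac n2\,\mathrm{tr}\big[(\Sigma_m^{-1}(\mathsf A-\mathsf B))^2\big]\ge-\frac{Ck^2}{d^2}.$$

In each copy of $c_m$, the first factor contributes $\frac14\psi_1(\frac m2+1)-\frac1{2m}\ge-1/m^2$, and similarly for the second. The third contributes at least

$$\frac{(1-1/p)^2}{m+m'/p+1}-\frac1m-\frac1{pm'}\ge-C\Big(\frac1{pd}+\frac1{d^2}\Big).$$

Altogether, $(\log L_m)''\ge-C(k^2/d^2+k/(pd))$. Since $h^2\le Cd$, it follows that

$$\sqrt{L_{m_-}L_{m_+}}\ \ge\ e^{-C(k^2/d+k/p)}\,L_{m_0}$$

for every record. Now $L_{m_0}$ integrates to 1, so $\int\sqrt{L_{m_-}L_{m_+}}\ge0.99$ if $c$ is small enough. The two laws of the record are then at total variation distance at most $\sqrt{1-0.99^2}<10/36$. ∎

**Remark.** When $d\ge\max(p^2,2p)$, Theorems 9 and 10 show that the radial slice sampler is worst-case optimal among slice algorithms, up to a factor $O(\log d)$. Taking $p=\sqrt d$ shows that every slice algorithm needs at least order $\sqrt d$ steps on some log-concave density. The model does not include gradients, or draws from other sets such as polar slices.

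## 7. Examples.

**Well-conditioned targets.** Suppose that $U$ is $C^2$ and that, after some linear change of variables, the eigenvalues of $\nabla^2U$ lie in $[1,\kappa]$. The change of variables need not be known. In those coordinates $H\le\kappa|x|^2$. If the mode is at the origin, then $D\ge|x|^2$, so

$$\gamma\ge\frac1{\kappa+1}.$$

In general, strong convexity gives $|x|^2\le2D+2U(0)$, so (2) holds with $p=2\kappa+1$ and $b=2\kappa U(0)/d$. Thus $\gamma\ge1/(6\kappa+10)$ provided only that $\pi(0)\ge e^{-d}\max\pi$.

**Convex polynomials.** Let $U$ be a convex polynomial of degree $k$, minimised at the origin, with $e^{-U}$ integrable. On $[0,r]$ the polynomial $u'$ takes values in $[0,u'(r)]$. Markov's inequality for polynomials, applied to $u'-u'(r)/2$, gives $ru''(r)\le(k-1)^2u'(r)$. Hence

$$\gamma\ge\frac1{1+(k-1)^2},$$

whatever the coefficients and the dimension. For instance, the last row of Table 1 applies to every such quartic.

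**Sums of homogeneous terms.** Let $U$ be a finite sum of non-negative convex functions, positively homogeneous of degrees between $1$ and $p$, possibly restricted to a convex cone. Then $\pi$ has radial degree at most $p$. No smoothness across rays is needed.

This class shows that Theorem 5 is nearly sharp. Take $U(y,z)=|y|+|z|^p$ with $y,z\in\mathbf R^{d/2}$. Then $|y|$ and $|z|^p$ are independent Gamma variables, with shapes $d/2$ and $d/(2p)$. The variable $Y=\log(|y|/|z|)$ is a function of $\Theta$, and as $d\to\infty$,

$$\mathrm{Cov}(S,Y)=1-\tfrac1p,\qquad\mathrm{Var}\,S\sim\tfrac d2\big(1+\tfrac1p\big),\qquad\mathrm{Var}\,Y\sim\tfrac2d\big(1+\tfrac1p\big).$$

Therefore $\gamma\le1-\mathrm{Corr}(S,Y)^2\to4p/(p+1)^2<4/p$.

**Logistic regression.** Up to an additive constant, let $U(x)=\sum_{i=1}^N\lambda(a_i\cdot x)+U_0(x)$, where $\lambda(t)=\log(1+e^{-t})$ and $e^{-U_0}$ is a centred Gaussian, Laplace or elastic net prior. The prior term satisfies $H\le D$, and

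$$t^2\lambda''(t)-t\lambda'(t)\le4e^{-2}+e^{-1}<1\qquad\text{for all }t.$$

So (2) holds with $p=2$ and $b=N/d$, and

$$\gamma\ge\frac1{11+2N/d}.$$

This holds for every design, every set of responses and every prior scale, without locating the mode.

**Product targets.** For a product of log-concave factors satisfying (1), $I$ is the average of their Fisher informations for scale. If these are bounded, Theorem 6 is dimension-free. This includes Gumbel factors, whose radial degree is infinite.

## 8. Conclusion.

Dimension-free slice sampling does not require spherical symmetry. For log-concave targets of radial degree at most $p$, one radial update per iteration raises the spectral gap of the uniform slice sampler from at most $p/(p+d)$ to at least $1/p$. In high dimensions, a cost linear in $p$ is unavoidable for every algorithm built from uniform slice draws and density evaluations.

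Some questions remain open. We have proved the bound from arbitrary starting points only when $b=0$ and $d\ge2p$. The upper and lower bounds differ by a factor $\log d$, and the lower bound stops growing at $p=\sqrt d$. Finally, the cost of moving within a slice still depends on the dimension. By Corollary 7, any improvement in that step now carries over to the whole sampler, for targets satisfying (2), with a loss that depends only on $p$ and $b$.
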